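# Random Fine-Tuning of the Largest Eigenvalue Distribution Functions of Gaussian Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choup placed a fine-tuning constant in the edge scaling of the Gaussian ensembles to speed up convergence to the Tracy–Widom law. We determine how far this idea goes when the scaling may be random, provided it is independent of the matrix and asymptotic to the usual scaling. For every $\beta>0$ and $d\ge1$ we construct a random polynomial scaling of degree at most $d$ under which the joint distribution function of any fixed number of largest eigenvalues is within $O(n^{-2d/3})$ of its limit, uniformly for bounded arguments. Letting $d$ grow gives convergence faster than every power of $n$. The exponent $2d/3$ is optimal once enough eigenvalues are observed. Randomness is necessary: no deterministic scaling, linear or not, beats the order $n^{-2/3}$ for the two largest eigenvalues simultaneously.

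## 1. Introduction

When the Tracy–Widom law stands in for the distribution of an extreme eigenvalue at finite $n$, the error depends on how the eigenvalue is scaled. Choup [8, 9] exploited this by using the scaling
$$\tau(s)=\sqrt{2(n+c)}+2^{-1/2}n^{-1/6}s \tag{1.1}$$
with a free constant $c$. The paper [9] ends by asking for the right way to fine-tune the orthogonal ensemble. We determine the limits of such fine-tuning for all Gaussian ensembles.

Fix $\beta>0$, and let $\lambda_1>\dots>\lambda_n$ have density proportional to
$$\exp\Big(-\frac\beta2\sum_j\lambda_j^2\Big)\prod_{i<j}|\lambda_i-\lambda_j|^\beta .$$
The values $\beta=1,2,4$ give the GOE, GUE and GSE. By [17], the variables $\sqrt2\,n^{1/6}(\lambda_j-\sqrt{2n})$ converge in finite-dimensional distributions to the points $\mathfrak a_1>\mathfrak a_2>\cdots$ of the Airy$_\beta$ process. For a finite set $J$ of indices put
$$F_J(s)=\mathbb P(\mathfrak a_j\le s_j,\ j\in J),\qquad F_k=F_{\{k\}}.$$
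Subscripts count eigenvalues and $\beta$ is suppressed, so $F_1$ is the Tracy–Widom distribution with parameter $\beta$.

Our starting point is the following result. The correction term is due to Choup; this form of it, and the error bound, are Bornemann's.

**Theorem 1.1** ([8], [4, Theorem 2.1]). *For $\beta=2$ and $c=0$, uniformly for bounded $s$,*
$$\mathbb P(\lambda_1\le\tau(s))=F_1(s)+\Big(\frac{s^2}{20}F_1'(s)-\frac3{40}F_1''(s)\Big)n^{-2/3}+O(n^{-4/3}).$$

Johnstone and Ma [14] proved the rate $O(n^{-2/3})$ for the GUE and, with $c=-\frac12$, for the GOE of even size. Forrester and Trinh [12] found the optimal scaling of the edge density for even $\beta$. Bornemann [4, 5] obtained further correction terms, with proof for $\beta=2$ and under hypotheses for $\beta=1,4$; see [16] for other unitary ensembles. In these works, accuracy beyond $n^{-2/3}$ comes from correcting the limit law. Here we keep the limit law and change only the scaling.

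The negative sign in front of $F_1''$ suggests how. Choose $c=\pm\sqrt{3/20}$ by a fair coin toss, and replace $s$ by $s-s^2n^{-2/3}/20$. Both corrections then cancel, leaving $O(n^{-4/3})$. These two values of $c$ are the roots of the coefficient $3-20c^2$ in Choup's expansion. Adding noise can only increase variance, so continuing this cancellation for several eigenvalues at once requires an infinite family of positivity conditions. We show that they all hold.

### 1.1 Statement of our results

A *tuning* is a sequence of random functions $\delta_n$, independent of the eigenvalues, such that for each $A$ the quantity $\sup_{|s|\le A}|\delta_n(s)|$ is bounded by a deterministic sequence tending to zero. Put
$$\tau_n(s)=\sqrt{2n}+2^{-1/2}n^{-1/6}\big(s+\delta_n(s)\big).$$
Thus (1.1) has $\delta_n=cn^{-1/3}+O(n^{-4/3})$. The error of a tuning is
$$\mathcal E_n(k,A)=\max_{\emptyset\ne J\subset\{1,\dots,k\}}\ \sup_{s\in[-A,A]^J}\Big|\mathbb P\big(\lambda_j\le\tau_n(s_j),\ j\in J\big)-F_J(s)\Big|,$$
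where the probability includes the randomness of $\delta_n$.

**Theorem 1.2.** *Let $\beta>0$ and $d\ge1$. There is a tuning by polynomials of degree at most $d$, drawn from a list whose length is bounded in $n$, such that*
$$\mathcal E_n(k,A)=O(n^{-2d/3})\quad\text{for all fixed }k,A.$$
*There is also a tuning by polynomials of growing degree with $\mathcal E_n(k,A)=O(n^{-M})$ for all fixed $k,A,M$.*

**Theorem 1.3.** *Let $\beta>0$ and $d\ge1$. There are $k$, $A$ and $e_0>0$ such that*
$$\liminf_{n\to\infty} n^{2d/3}\,\mathcal E_n(k,A)\ge e_0$$
*for every tuning of either of the following kinds:*

1. *$\delta_n$ is a random polynomial of degree at most $d$;*
2. *$\delta_n$ is drawn from a list of at most $d$ arbitrary functions, which may depend on $n$.*

*For $d=1$, which includes all deterministic tunings, one can take $k=2$.*

Part 2 must involve more than one eigenvalue, since a single distribution function is matched exactly by a quantile transformation. The last result says that a fast tuning has to make Choup's constant approximately Gaussian.

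**Theorem 1.4.** *For each $\beta>0$ there is a constant $c_\beta$ with the following property. Given $d\ge1$, there are $k$, $A$ and an interval $I_0$ such that, if a tuning has $\mathcal E_n(k,A)=o(n^{-2d/3})$, then for $s\in I_0$ the first $2d$ moments of $n^{1/3}\delta_n(s)$ converge to those of the normal law with mean $c_\beta$ and variance $3/(10\beta)$.*

The proofs use loop equations as in Johansson [13], changes of variables as in [2, 18], and the tridiagonal model [10]. That the first rows of this model hardly affect the edge was used in [15]. Our deterministic change of variable is the classical turning point variable of the Hermite functions; compare the simplifying transformation in [4, §2.2]. The idea that finite $n$ corrections act by reparametrization was suggested by the form of the expansions in [4, 5] and by Chekhov's formal decomposition of the GUE partition function [7]. The GOE and GSE formulas of [9] are not used.

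Section 2 contains estimates near the edge. In §3 we show that adding one eigenvalue acts on the edge as a signed mixture of changes of scale. In §4 we prove that the accumulated mixture can be taken positive, which gives Theorem 1.2. Theorems 1.3 and 1.4 are proved in §5, and §6 returns to the constant $c$.

## 2. Estimates Near the Edge

Put $\alpha=\beta/2$ and $y_j=\sqrt{2/n}\,\lambda_j$. The law $\mathbb P_n$ of $y$ has density proportional to $\prod_{i<j}|y_i-y_j|^\beta e^{-\alpha n\sum y_j^2/2}$. Fix $J$, write $y\le t$ for the event $\{y_j\le t_j,\ j\in J\}$, and set $G_n(t)=\mathbb P_n(y\le t)$.

Functions of one variable act on $s$ and $t$ coordinatewise. Estimates are for large $n$ and are uniform for bounded $s$. *Negligible* means $O(n^{-M})$ for every $M$. Divided differences are written $v[x,y]$, $v[x,y,z]$ and so on.

Let $\sigma$ be the semicircle law on $[-2,2]$, with decreasing $n$-quantiles $\bar y_j$, and let $\Lambda=\sum_j\delta_{y_j}-n\sigma$. The rigidity theorem [6, Theorem 2.4] holds for all $\beta>0$. It gives, for each $\varepsilon>0$ and outside an event of negligible probability,
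$$|y_j-\bar y_j|\le n^{-2/3+\varepsilon}\min(j,n+1-j)^{-1/3}\quad\text{for all }j.$$
Let $I$ be a compact interval containing $[-2,2]$ in its interior. It follows that the event
$$\Omega=\Big\{y_j\in I\text{ for all }j,\quad \sup_x|\Lambda((x,\infty))|\le n^\varepsilon\Big\}$$
has negligible complement. On $\Omega$, integration by parts gives
$$|\Lambda^{\otimes p}(f)|\le n^{p\varepsilon}\int_{I^p}|\partial_1\cdots\partial_pf|. \tag{2.1}$$

For $v\in C_c^\infty$ and $g=\mathrm{id}+v/n$, the law of $g^{-1}(y)$ is $e^{S_v}\mathbb P_n$, where
$$S_v=\alpha\sum_{i,j}\log\Big(1+\frac{v[y_i,y_j]}n\Big)+(1-\alpha)\sum_j\log\Big(1+\frac{v'(y_j)}n\Big)-\alpha\sum_j\Big(y_jv(y_j)+\frac{v(y_j)^2}{2n}\Big). \tag{2.2}$$
Since $\iint v[x,y]\,d\sigma d\sigma=\int xv\,d\sigma$, the part of $S_v$ linear in $v$ is $-L_v$, with
$$L_v=\alpha\Lambda(\Xi v)-(1-\alpha)\sigma(v')-\frac1n\Big(\alpha\Lambda^{\otimes2}(v[\cdot,\cdot])+(1-\alpha)\Lambda(v')\Big). \tag{2.3}$$
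Here $\Xi v(x)=xv(x)-2\int v[x,y]\,d\sigma(y)$. Write $x=2\cos\theta$ and $U_l(x)=\sin l\theta/\sin\theta$. Then
$$\Xi\frac1{t-x}=\frac{\sqrt{t^2-4}}{t-x}-1,\qquad \Xi U_l=2\cos l\theta\quad(l\ge1). \tag{2.4}$$
The second identity follows from the first on putting $t=w+1/w$ and expanding in $w$. So $\Xi$ maps the functions holomorphic near $[-2,2]$ bijectively onto the same space modulo constants.

Let $X(z)=2+z-z^2/20+\cdots$ be the analytic solution of $X'^2(X^2-4)=4z$. For small $z<0$ and $X=2\cos\theta$,
$$\tfrac23(-z)^{3/2}=\theta-\sin\theta\cos\theta,\qquad X'=\frac{\sqrt{-z}}{\sin\theta}. \tag{2.5}$$
Let $\mathcal B$ be the space of bounded holomorphic functions on a small disc about $0$ that are real on the real axis, with the supremum norm. For $\zeta\in\mathcal B$ define
$$H_n(s;\zeta)=G_n\big(X(z+\zeta(z)/n)\big),\qquad z=n^{-2/3}s .$$

**Lemma 2.1.** *For $p\ge1$, $\varepsilon>0$ and $\zeta$ in a bounded subset of $\mathcal B$,*
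$$|\partial_{\xi_1}\cdots\partial_{\xi_p}H_n(s;\zeta)|\le Cn^{-p/3+\varepsilon}\prod_i\|\xi_i\|.$$
*If $\xi_1$ vanishes to order $m$ at $0$, the bound improves by a factor $n^{-m/2}$.*

*Proof.* Take $\varepsilon$ small and $\ell=n^{-2/3+2\varepsilon}$. With $x=X(z)$, write $X(z+\zeta/n)=x+v(x)/n$. The $p$-th derivative of $v$ in $\zeta$ is $n^{1-p}X^{(p)}(z+\zeta/n)\xi_1\cdots\xi_p$. Only the values at $|x-2|\le\ell$ matter, so we cut off at this scale. A zero of order $m$ then supplies a factor $\ell^m\le n^{-m/2}$.

By the chain rule, it suffices to consider $v,v_1,\dots,v_p$ supported in $|x-2|\le2\ell$, with $i$-th derivatives $O(\ell^{-i})$ for $0\le i\le3$, and to differentiate
$$G_n(t+v(t)/n)=\mathbb E[e^{S_v};\,y\le t]$$
in the directions $v_1,\dots,v_p$. The complement of $\Omega$ is negligible for $e^{S_v}\mathbb P_n$ too, because the points move by $O(1/n)$. The derivatives of $S_v$ are everywhere bounded by powers of $n$. As $\varepsilon$ is arbitrary, it is therefore enough to show that the $p$-th derivative of $S_v$ is $O(n^{-p/3+2p\varepsilon})$ on $\Omega$, for every $p$.

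On $\Omega$ at most $Cnu^{3/2}$ points exceed $2-u$, for $u\ge\ell$. Also $|v_i[x,y]|\le C/(\ell+|y-2|)$ when $|x-2|\le2\ell$, and $v_i[x,y]=0$ when both arguments are outside this range. For $p\ge2$, (2.2) thus gives the bound
$$Cn^{-p}\,n\ell^{3/2}\sum_j(\ell+|y_j-2|)^{-p}\le Cn^{2-p}\ell^{3-p}\le C\ell^{p/2}.$$
When $p=2$, the last sum in (2.2) adds only $O(\ell^{3/2})$.

For $p=1$, the case $p=2$ lets us take $v=0$, so we must bound $L_{v_1}$. For $|x-2|\le3\ell$,
$$\Xi v_1(x)=v_1(x)\Big(x-2\int_{y<2-4\ell}\frac{d\sigma(y)}{x-y}\Big)-2\int_{y>2-4\ell}v_1[x,y]\,d\sigma(y).$$
Since $\int d\sigma(y)/(2-y)=1$, the bracket is $O(\ell^{1/2})$, and its derivative is $O(\ell^{-1/2})$. Hence $(\Xi v_1)'=O(\ell^{-1/2})$ in this range. Elsewhere $(\Xi v_1)'=O(\ell^{3/2}|x-2|^{-2})$. So $\int_I|(\Xi v_1)'|=O(\ell^{1/2})$.

Moreover $\sigma(v_1')=O(\ell^{1/2})$, while $\int|v_1''|$ and $\iint|\partial_x\partial_yv_1[x,y]|$ are $O(1/\ell)$. By (2.1) and (2.3), $L_{v_1}=O(n^{-1/3+2\varepsilon})$. ∎

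From now on fix integers $M\ge2$, $m\ge2M$ and $D\ge4M$. Let $[\zeta]$ be the Taylor polynomial of $\zeta$ of degree less than $m$, identified with its coefficient vector $(\zeta_0,\dots,\zeta_{m-1})\in\mathbb R^m$. Let $\mathcal P$ be the space of polynomials on $\mathbb R^m$ of degree at most $D$, and let $\mathcal T_n\in\mathcal P$ be the Taylor polynomial at $0$ of $H_n(s;\cdot)|_{\mathbb R^m}$.

By Lemma 2.1, the coefficients of degree $p$ in $\mathcal T_n$ are $O(n^{-p/4})$, and on bounded subsets of $\mathcal B$
$$H_n(s;\zeta)=\mathcal T_n([\zeta])+O(n^{-M}). \tag{2.6}$$
Each $\zeta$-derivative of the remainder is also $O(n^{-M})$.

## 3. Derivation of a Recursion in $n$

Near $x=2\cos\theta=2$ define the analytic functions
$$V(x)=\frac\theta{\sin\theta},\qquad\omega(x)=\frac{V(x)-x/2}{x^2-4}=-\frac{\theta-\sin\theta\cos\theta}{4\sin^3\theta},$$
and define numbers $\Gamma_{ij}$ by
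$$\sum_{i,j\ge0}\Gamma_{ij}z^i\tilde z^j=\frac4\beta\,\frac{\omega[X(z),X(\tilde z)]}{X'(z)X'(\tilde z)}. \tag{3.1}$$

**Proposition 3.1.** *There are signed measures $\nu_n$ on a fixed finite subset of $\mathbb R^m$, of mass one and bounded total variation, and independent of $J$ and $s$, such that*
$$H_{n+1}(s;0)=\int H_n(s;\xi)\,d\nu_n(\xi)+O(n^{-M}). \tag{3.2}$$
*For some $\gamma\in\mathbb R^m$ and all $P\in\mathcal P$,*
$$\int P\,d\nu_n=P(0)+\frac1n\Big(\sum_j\gamma_j\partial_jP+\frac12\sum_{i,j}\Gamma_{ij}\partial_i\partial_jP\Big)(0)+o(1/n). \tag{3.3}$$

The proof occupies this section. We imitate the extra row of a tridiagonal matrix of size $n+1$ by altering finitely many rows of a matrix of size $n$.

### 3.1 The head of the tridiagonal model

Consider the $N\times N$ Jacobi matrix with independent diagonal entries $a_i\sim N(0,1/(\alpha n))$ and off-diagonal entries $b_i>0$, where $\alpha n\,b_i^2\sim\mathrm{Gamma}(\alpha(N-i))$. By [10], its eigenvalues have density proportional to $\prod|y_i-y_j|^\beta e^{-\alpha n\sum y_j^2/2}$. Its spectral weights at the first coordinate vector $e_1$ are Dirichlet$(\alpha,\dots,\alpha)$ and independent of the eigenvalues.

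Adjoin an independent $b_0$, given by the same formula, and multiply the spectral measure by $b_0^2$. The result is $\mu=\sum_jq_j\delta_{y_j}$, where the $\alpha nq_j$ are independent $\mathrm{Gamma}(\alpha)$ variables, independent of $y$.

The *head* of length $r$ is $h=(b_0,a_1,b_1,\dots,a_r,b_r)$. It carries the same information as the moments of $\mu$ of order at most $2r$. The *tail* $\mathsf T$ is the matrix with its first $r$ rows and columns removed. It is independent of $h$.

Let $p_0=1/b_0,p_1,\dots,p_r$ be the orthonormal polynomials determined by $h$. With $x=w+1/w$ put
$$u_h(w)=w^r\big(p_r(x)-wb_rp_{r-1}(x)\big),\qquad\rho_h(x)=u_h(w)u_h(1/w),\qquad R_h=\frac{b_rp_{r-1}}{p_r}.$$
Call $h$ *regular* if $u_h$ has no zero in the closed unit disc. We use the Bernstein–Szegő formula [19, §2.6] in the following form. The map $h\mapsto u_h$ is a diffeomorphism from the regular heads onto the real polynomials of degree at most $2r$ that are positive at $0$ and have no zero in the closed disc. Moreover, $\sigma/\rho_h$ has head $h$.

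For regular $h$ let $\eta_h(\theta)=-\operatorname{Im}\log u_h(e^{i\theta})$ and $v_h(2\cos\theta)=\eta_h(\theta)/\sin\theta$. The definitions and (2.4) give
$$R_h(2\cos\theta)=\frac{\sin(r\theta+\eta_h)}{\sin((r+1)\theta+\eta_h)},\qquad\Xi v_h=-\log\rho_h+\text{const}. \tag{3.4}$$
Let $\mathcal H_h=\{f/\rho_h:\deg f\le2r\}\subset L^2(\sigma)$, with $f$ a real polynomial, and let $(\phi_i)$ be an orthonormal basis. Define
$$K_h=\sum_i\Xi^{-1}\phi_i\otimes\Xi^{-1}\phi_i,\qquad\Gamma_h(x,y)=\frac1\alpha\big(2v_h[x,y,2,-2]-K_h(x,y)\big).$$

### 3.2 Conditioning on the head

Let $y^h$ be the eigenvalues of the matrix of size $N=n$ with prescribed head $h$ and random tail. Put $g_h=\mathrm{id}+v_h/n$. For $l=(l_1,\dots,l_p)$ and $\kappa\in\mathbb R^p$ put
$$g_{l,\kappa}=(\mathrm{id}+\kappa_pU_{l_p}/n)\circ\dots\circ(\mathrm{id}+\kappa_1U_{l_1}/n).$$
Write $|l|=\sum l_a$, and write $\partial_\kappa$ for $\partial_{\kappa_1}\cdots\partial_{\kappa_p}$ at $\kappa=0$. The functions $v_h$ and $U_l$ are cut off smoothly just outside $I$.

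**Lemma 3.2.** *Uniformly for almost every $h$ in a compact set of regular heads,*
$$\mathbb P(y^h\le t)=G_n(g_h^{-1}(t))+\sum_lc_l(n,h)\,\partial_\kappa G_n\big(g_{l,\kappa}\circ g_h^{-1}(t)\big)+O(n^{-M}). \tag{3.5}$$
*The length $p\ge1$ of $l$ is bounded, and $c_l(n,h)=c_l(h)/n+O(n^{-2}e^{-|l|/C})$. The $c_l(h)$ are continuous, are $O(e^{-|l|/C})$, and vanish for $p\ge3$. For $p=2$,*
$$\sum c_{(l_1,l_2)}(h)\,U_{l_1}\otimes U_{l_2}=\tfrac12\Gamma_h .$$

*Proof.* A *statistic of degree at most $p$* will mean a sum $\sum_{i\le p}\Lambda^{\otimes i}(f_i)$ whose kernels are independent of $n$ and holomorphic near $[-2,2]^i$. All kernels below depend continuously on $h$. We take $\varepsilon$ small and $I$ close to $[-2,2]$. The symbol $C_{n,h}$ denotes constants independent of $y$.

*Step 1: $y^h\in\Omega$ outside a negligible event.* The counting bound follows from rigidity of the tail and interlacing. An eigenvalue $x\notin I$ away from the spectrum of $\mathsf T$ would satisfy
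$$R_h(x)\langle e_1,(x-\mathsf T)^{-1}e_1\rangle=1.$$
By rigidity and concentration of the Gamma weights, outside a negligible event this resolvent entry is uniformly close to $\int d\sigma(y)/(x-y)=w$, where $|w|<1$. But $1-wR_h(x)=u_h(w)/(w^rp_r(x))$ is bounded away from zero. So there is no such eigenvalue.

*Step 2: the conditional density.* By Bayes' formula, the density of $y^h$ relative to $\mathbb P_n$ is proportional to the density, given $y$, of the moments of $\mu$ up to order $2r$, evaluated at the moments of $\sigma/\rho_h$.

Let $y\in\Omega$, and change the rate of $q_j$ from $\alpha n$ to $\alpha n\rho_h(y_j)$. The ratio of the old density to the new one is
$$\prod_j\rho_h(y_j)^{-\alpha}\,\exp\Big(\alpha n\int(\rho_h-1)\,d\mu\Big),$$
and the exponential depends only on the prescribed moments. Fourier inversion under the new law therefore gives the density
$$C_{n,h}\,e^{-\alpha\Lambda(\log\rho_h)}\int_{\mathcal H_h}\exp\Big(-\alpha n\,\sigma\big(i\phi+\log(1-i\phi)\big)-\alpha\Lambda\big(\log(1-i\phi)\big)\Big)\,d\phi. \tag{3.6}$$

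The integrand has modulus $\prod_j(1+\phi(y_j)^2)^{-\alpha/2}\le(1+\|\phi\|^2/C)^{-n/C}$, because on $\Omega$ a fixed fraction of the points satisfy $|\phi(y_j)|\ge\|\phi\|/C$. So we may restrict to $\|\phi\|\le n^{-1/2+\varepsilon}$.

Put $\phi=\psi/\sqrt n$ and expand about the Gaussian weight $e^{-\alpha\sigma(\psi^2)/2}$, controlling remainders by (2.1). Odd powers of $n^{-1/2}$ have coefficients odd in $\psi$ and integrate to zero. Up to a constant factor and an error $O(n^{-M})$, the integral is thus $1$ plus a finite sum of statistics times positive powers of $1/n$. The coefficient of $1/n$ has degree at most two. Its quadratic part comes from $\frac12(i\alpha\Lambda(\psi))^2$ and equals $-\frac\alpha2\sum_i\Lambda(\phi_i)^2$.

*Step 3: removing the exponential.* The density of $g_h^{-1}(y^h)$ is (3.6), evaluated at $g_h(y)$, times $e^{S_{v_h}}$. Here we use Steps 1 and 2 with slightly different $I$ and $\varepsilon$. By (2.2) and (3.4), the terms $-\alpha\Lambda(\log\rho_h)$ and $-\alpha\Lambda(\Xi v_h)$ cancel. On $\Omega$ the density is consequently
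$$C_{n,h}\Big(1+\sum_{j=1}^Mn^{-j}Q_j+O(n^{-M})\Big), \tag{3.7}$$
with statistics $Q_j$. The statistic $Q_1$ has degree at most two, and its quadratic part is
$$\alpha\Lambda^{\otimes2}(v_h[\cdot,\cdot])-\frac\alpha2\sum_i\Lambda(\phi_i)^2=\frac{\alpha^2}2\Lambda^{\otimes2}\big((\Xi\otimes\Xi)\Gamma_h\big). \tag{3.8}$$
We used $(\Xi\otimes\Xi)\,v[x,y,2,-2]=v[x,y]$ modulo functions of one variable. By Cauchy's formula it suffices to check this for $v=1/(t-x)$, where it follows from (2.4).

*Step 4: trading statistics for derivatives.* For an integer $l\ge1$ set
$$\mathcal D_lQ=-L_{U_l}Q+\frac1n\sum_jU_l(y_j)\,\partial_jQ .$$
Differentiating the change of variables behind (2.2) gives
$$\mathbb E[\mathcal D_lQ;\,y\le t]=\partial_\kappa\mathbb E[Q;\,y\le t+\kappa U_l(t)/n].$$
Hence $Z_l=\mathcal D_{l_1}\cdots\mathcal D_{l_p}1$ has mean zero, and $\mathbb E[Z_l;\,y\le t]=\partial_\kappa G_n(g_{l,\kappa}(t))$.

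The operator $\frac1n\sum U(y_j)\partial_j$ sends $\Lambda(f)$ to $\sigma(Uf')+\frac1n\Lambda(Uf')$. With (2.3) and (2.4), this shows that on $\Omega$
$$Z_l=(-\alpha)^p\prod_a\Lambda(2\cos l_a\theta)+(\text{a statistic of degree}<p)+\sum_{j=1}^pn^{-j}(\text{a statistic}).$$
For any $R>1$, the kernels here are $O(R^{|l|})$ in a small enough neighbourhood of $[-2,2]$. The Chebyshev coefficients of a holomorphic kernel decay geometrically. So the top-degree part of any statistic can be replaced by a convergent series in the $Z_l$, at the cost of statistics of lower degree or of higher order in $1/n$.

Apply this to $Q_1$, descending in degree, then to the resulting coefficient of $n^{-2}$, and so on. After finitely many replacements, which determine how small $I$ must be, the bracket in (3.7) becomes
$$c_\emptyset+\sum_l\tilde c_lZ_l+O(n^{-M}),\qquad c_\emptyset=1+O(1/n).$$
Off $\Omega$ the series is bounded by a power of $n$. Integrating shows that $C_{n,h}c_\emptyset=1+O(n^{-M})$. This proves (3.5) with $c_l(n,h)=\tilde c_l/c_\emptyset$. The terms of order $1/n$ come from $Q_1$ alone, and (3.8) identifies those with $p=2$. ∎

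### 3.3 Absorbing the extra row

There is a regular head $h_*$, of some length $r\ge2m+1$, with
$$u_{h_*}(w)=1/w+O\big((w-1)^{4m+3}\big). \tag{3.9}$$
Indeed, let $f$ be the Taylor polynomial of $-\log w$ at $1$ of degree $4m+2$. Take for $u_{h_*}$ the Taylor polynomial of $e^f$ at $1$ of degree $2r$. Since $e^f$ is entire and zero-free, this works for large $r$.

Now take the model of size $N=n+1$, with distribution function $G_n^+$. Let $h^+$ be its head of length $r+1$. The corresponding tail has the same law as the tail for $N=n$ and length $r$.

Let $h_0$ be the head of length $r+1$ with all $a_i=0$ and $b_i=1$, so that $u_{h_0}=1$. At negligible cost we condition $h^+$ to lie in a small fixed neighbourhood of $h_0$. Define a regular head $h$ of length $r$ by
$$u_h=u_{h_*}+\big(\text{Taylor polynomial of }(u_{h^+}-1)/w\text{ at }1\text{ of degree }4m+2\big).$$
Then $\eta_h=\theta+\eta_{h^+}+O(\theta^{4m+3})$, so by (3.4)
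$$R_h=R_{h^+}+O\big((x-2)^{2m+1}\big),\qquad v_h=V+v_{h^+}+O\big((x-2)^{2m+1}\big). \tag{3.10}$$
Finally, add to $h$ an independent perturbation, uniform in a ball of radius $n^{-2m}$. This gives $h$ a density, so that Lemma 3.2 applies, and it adds $O(n^{-2m})$ to (3.10).

Attach $h$ and $h^+$ to the same tail. For $x$ near $2$, the Schur complement shows that the matrix with head $h$ has as many eigenvalues above $x$ as $\mathsf T+R_h(x)e_1e_1^{\top}$ has. The same holds for $h^+$.

For $x=2+O(n^{-2/3})$, both $R_h$ and $R_{h^+}$ are decreasing, and they differ by at most $\Delta=Cn^{-4m/3}$. So either matrix has at least as many eigenvalues above $x$ as the other has above $x+\Delta$. Translating all eigenvalues of the Gaussian model by $\Delta$ changes their law by $O(n\Delta)$ in total variation. Therefore
$$G_n^+(t)=\mathbb E\,\mathbb P(y^h\le t\mid h)+O(n^{-M})\qquad\text{for }t=2+O(n^{-2/3}). \tag{3.11}$$

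We have $H_{n+1}(s;0)=G_n^+(\Psi_n(z))$, where
$$\Psi_n(z)=(1+\tfrac1n)^{1/2}X\big((1+\tfrac1n)^{-2/3}z\big)=X(z)+\tfrac1nV(X(z))+O(n^{-2}).$$
The last equality holds because $X/2-\frac23zX'=V(X)$ by (2.5). Define $\xi_{l,\kappa}\in\mathcal B$ by
$$g_{l,\kappa}\circ g_h^{-1}\circ\Psi_n(z)=X\big(z+\xi_{l,\kappa}(z)/n\big),$$
and let $\xi_\emptyset$ be its value at $\kappa=0$. If the disc defining $\mathcal B$ is small, the $\kappa$-derivatives of $\xi_{l,\kappa}$ grow slowly enough in $l$ for the following sum to converge:
$$\nu_n(P)=\mathbb E\Big[P([\xi_\emptyset])+\sum_lc_l(n,h)\,\partial_\kappa P([\xi_{l,\kappa}])\Big],\qquad P\in\mathcal P.$$
By (3.11), (3.5) and (2.6), $H_{n+1}(s;0)=\nu_n(\mathcal T_n)+O(n^{-M})$.

The functionals $\nu_n$ are bounded and $\nu_n(1)=1$. Polynomial interpolation represents them by signed measures on a fixed finite set. A second use of (2.6) gives (3.2).

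For (3.3), note that by (3.10)
$$[\xi_{l,\kappa}]=\Big[\frac{(-v_{h^+}+\sum_a\kappa_aU_{l_a})\circ X}{X'}\Big]+\frac1n\big(\text{a smooth function of }\tfrac1n,h,\kappa\big)+O(n^{-2m}).$$
The vector $h^+-h_0$ has mean and covariance of the form $\text{const}/n+o(1/n)$, and third absolute moment $O(n^{-3/2})$.

For $\deg f\le2r+2$, the measure $\mu$ of the model of size $n+1$ satisfies
$$\int f\,d\mu-\sigma(f)=\sigma\big(f\,(\rho_{h^+}^{-1}-1)\big).$$
By the central limit theorem for the weights, the left side is asymptotically centred normal with variance $\sigma(f^2)/(\alpha n)$. Thus $\sqrt{\alpha n}\,(1-\rho_{h^+})$ tends to a standard Gaussian vector in $\mathcal H_{h_0}$. By (3.4), $v_{h^+}$ has covariance $K_{h_0}/(\alpha n)+o(1/n)$.

Together with Lemma 3.2, this proves (3.3) with the kernel $\Gamma_{h_*}+K_{h_0}/\alpha$ in place of $\frac4\beta\omega[x,y]$ in (3.1). It remains to prove
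$$2v_{h_*}[x,y,2,-2]+K_{h_0}-K_{h_*}\equiv2\omega[x,y], \tag{3.12}$$
where $\equiv$ means equality of the coefficients of $(x-2)^i(y-2)^j$ for all $i,j<m$.

### 3.4 The covariance

Let $h$ be regular of length $r$. The elements of $\mathcal H_h$ are $\phi=2\operatorname{Re}f(e^{i\theta})$, where $fu_h$ is a real polynomial of degree at most $2r$. By (2.4), $\Xi^{-1}\phi=\operatorname{Im}f/\sin\theta$. Set
$$\Phi(w)=(w-1/w)f(w)+f(0)(w+1/w)+\text{const},\qquad\Phi(0)=0 .$$
On the unit circle $\operatorname{Im}\Phi=\phi\sin\theta$, and $\operatorname{Re}\Phi$ is $\frac12(x^2-4)\,\Xi^{-1}\phi$ plus an affine function of $x$. Therefore
$$\|\Phi\|_{H^2}^2=\sigma(\phi^2),\qquad\Xi^{-1}\phi(x)=2(\operatorname{Re}\Phi)[x,2,-2]. \tag{3.13}$$

Counting dimensions, $\Phi$ ranges over all $w\,a(w)/u_h(w)$ with $a$ real and $\deg a\le2r$. These are the real elements of $wH^2\ominus B_hH^2$, where $B_h(w)=w^{2r+2}u_h(1/w)/u_h(w)$ is a finite Blaschke product. The reproducing kernel of this space is
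$$\sum_i\Phi_i(w)\Phi_i(\tilde w)=\frac{w\tilde w-B_h(w)B_h(\tilde w)}{1-w\tilde w}.$$
Let $N_h(x,y)$ be its average over $w^{\pm1}$ and $\tilde w^{\pm1}$, where $x=w+1/w$ and $y=\tilde w+1/\tilde w$. By (3.13), $K_h$ is obtained from $4N_h$ by applying $[\,\cdot\,,2,-2]$ in each variable.

By (3.9), $B_{h_*}-B_{h_0}=O((w-1)^{4m+3})$, and both products equal $1$ at $w=-1$. So $N_{h_0}-N_{h_*}$ vanishes to order at least $2m+1$ at $(2,2)$. Its restriction to $y=-2$ vanishes to at least this order at $x=2$, and symmetrically. Hence only the value at $(-2,-2)$ contributes to (3.12).

L'Hôpital's rule gives $N_{h_*}(-2,-2)=2r+1-2v_{h_*}(-2)$ and $N_{h_0}(-2,-2)=2r+3$. The coefficient of $f(-2)$ in $f[x,2,-2]$ is $1/(4(x+2))$. Thus
$$K_{h_0}-K_{h_*}\equiv\frac{1+v_{h_*}(-2)}{2(x+2)(y+2)}.$$

The coefficient of $v(-2)$ in $2v[x,y,2,-2]$ is $-1/(2(x+2)(y+2))$. So the left side of (3.12) is $\equiv2\tilde V[x,y,2,-2]$, where $\tilde V=V$ near $2$ and $\tilde V(-2)=-1$. Since $\tilde V-x/2$ vanishes at $\pm2$, this equals $2\omega[x,y]$. Proposition 3.1 is proved. ∎

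## 4. Construction of the Random Tuning

### 4.1 Positivity

Put
$$\Sigma_{ij}=\frac{3\,\Gamma_{ij}}{2(i+j+1)}.$$

**Lemma 4.1.** *For every $m$, the matrix $(\Sigma_{ij})_{0\le i,j<m}$ is positive definite. Also $X^{(p)}(0)\ne0$ for every $p\ge2$.*

*Proof.* The Schwarz–Christoffel integral $W(x)=\frac12\int_2^x\sqrt{t^2-4}\,dt$ maps the upper half-plane $\mathbb H$ conformally onto the complement of the half-strip $\{\operatorname{Re}\ge0,\ -\pi\le\operatorname{Im}\le0\}$. The map $\frac23z^{3/2}$ sends $\mathbb H$ onto the sector $0<\arg<3\pi/2$. This sector lies in that complement and omits an open quadrant of it.

Hence $X=W^{-1}(\frac23z^{3/2})$ maps $\mathbb H$ injectively into $\mathbb H$ and omits an open set. It extends by reflection across $(z_0,\infty)$, where $z_0=-(3\pi/2)^{2/3}$. Nevanlinna's representation gives
$$X^{(p)}(0)=p!\int t^{-p-1}\,d\varrho(t)\qquad(p\ge2)$$
for a positive measure $\varrho$ on $(-\infty,z_0]$. Since $X''(0)\ne0$, we have $\varrho\ne0$, and the second assertion follows.

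Define
$$Y(a)=i\sqrt{\frac{X(-a^2)-2}{X(-a^2)+2}},\qquad a\in\mathbb H.$$
This also maps $\mathbb H$ injectively into $\mathbb H$ and omits an open set. Near $0$ it continues to the odd real-analytic function $\tan(\theta/2)$, where $X(-a^2)=2\cos\theta$. Write $\log Y[a,b]=\sum g_{ij}a^ib^j$, and put
$$E(a,b)=\log\frac{Y[a,b]}{Y[a,-b]}=2\sum_{i,j\text{ odd}}g_{ij}a^ib^j .$$

Let $x=X(-a^2)=2\cos\theta$ and $y=X(-b^2)=2\cos\tilde\theta$. By (2.5) and the half-angle formulas,
$$\frac{aY'(a)}{Y(a)}=\frac{a^3}{\sin^3\theta}=-6\omega(x),\qquad\frac{Y(a)Y(b)}{Y(a)^2-Y(b)^2}=\frac{\sin\theta\sin\tilde\theta}{y-x}.$$
Consequently
$$(a\partial_a+b\partial_b)E=12\sin\theta\sin\tilde\theta\;\omega[x,y]=\frac{12\,ab\;\omega[x,y]}{X'(-a^2)X'(-b^2)}.$$
Comparing coefficients with (3.1) gives
$$\Sigma_{ij}=\frac2\beta(-1)^{i+j}g_{2i+1,2j+1}. \tag{4.1}$$

It suffices to show that the finite sections of $(g_{ij})_{i,j\ge1}$ are positive definite. This is a strict Grunsky inequality, which we prove by the kernel comparison of Bergman and Schiffer [3].

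Let $U=Y(\mathbb H)$, and let $k_U$ and $k_{\mathbb H}(a,b)=-1/(\pi(a-\bar b)^2)$ be the Bergman kernels. Conformal invariance gives, for $a,b\in\mathbb H$ near $0$,
$$\sum_{i,j\ge1}ij\,g_{ij}\,a^{i-1}\bar b^{\,j-1}=\pi\,Y'(a)\overline{Y'(b)}\,(k_U-k_{\mathbb H})\big(Y(a),Y(b)\big). \tag{4.2}$$
By the reproducing property, $k_U-k_{\mathbb H}$ is the sum of two Gram kernels: that of the functions $(k_U-k_{\mathbb H})(\cdot,b)$ in $L^2(U)$, and that of the functions $k_{\mathbb H}(\cdot,b)$ in $L^2(\mathbb H\setminus U)$.

Choose a closed disc $O\subset\mathbb H\setminus U$. As a positive semidefinite kernel, (4.2) then dominates
$$\frac1\pi\int_O\psi_w(a)\overline{\psi_w(b)}\,d^2w,\qquad\psi_w(a)=\frac{Y'(a)}{(Y(a)-\bar w)^2}.$$
Both kernels are analytic near $a=b=0$, so the inequality passes to their matrices of Taylor coefficients. The $i$-th Taylor coefficient of $\psi_w$ is a polynomial in $1/\bar w$ of exact degree $i+2$. These polynomials are linearly independent on $O$, so their Gram matrix is positive definite. ∎

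### 4.2 Summing the recursion

**Proposition 4.2.** *For large $n$ there are random vectors $\zeta^{(n)}$ with values in a fixed finite subset of $\mathbb R^m$ such that, for every $J$ and uniformly for bounded $s$,*
$$\mathbb E\,H_n(s;\zeta^{(n)})=F_J(s)+O(n^{1-M}).$$
*Their moments of order at most $D$ converge to those of the Gaussian law $\mathcal N$ with means $3\gamma_j/(2j+1)$ and covariance $\Sigma$.*

*Proof.* For bounded $\zeta\in\mathbb R^m$, apply (3.2) at the point $s+(n+1)^{-1/3}\zeta((n+1)^{-2/3}s)$. This gives
$$H_{n+1}(s;\zeta)=\int H_n(s;\zeta^\sharp)\,d\nu_n(\xi)+O(n^{-M}),$$
where
$$\zeta^\sharp(z)=\hat\zeta(z)+\xi\big(z+\hat\zeta(z)/n\big),\qquad\hat\zeta_j=(1+1/n)^{-(2j+1)/3}\zeta_j .$$

For $P\in\mathcal P$, let $\mathcal A_nP$ be the part of degree at most $D$ of the polynomial $\zeta\mapsto\int P([\zeta^\sharp])\,d\nu_n$. In $[\zeta^\sharp]$, each power of $\zeta$ beyond the first carries a factor $1/n$. So for $P=\mathcal T_n$ the discarded terms are $O(n^{-D/4})$, and (2.6) yields
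$$\mathcal T_{n+1}=\mathcal A_n\mathcal T_n+O(n^{-M}). \tag{4.3}$$
We have $\mathcal A_n1=1$. By (3.3), $\mathcal A_n=\mathrm{Id}+\mathcal L/n+o(1/n)$, where
$$\mathcal L=\frac12\sum_{i,j}\Gamma_{ij}\partial_i\partial_j+\sum_j\Big(\gamma_j-\frac{2j+1}3\zeta_j\Big)\partial_j .$$

The law $\mathcal N$ exists by Lemma 4.1. Regard it as a functional on $\mathcal P$. Gaussian integration by parts and the definition of $\Sigma$ give $\mathcal N\mathcal L=0$. No positivity of $\Gamma$ is needed here.

On $\mathcal P$ modulo constants, $\mathcal L$ is triangular with eigenvalues at most $-1/3$. So there is a norm on the functionals $e$ with $e(1)=0$ such that $\|e\mathcal A_n\|\le(1-\frac1{4n})\|e\|$ for large $n$. Choose $\varepsilon_n\downarrow0$ with $\|\mathcal N\mathcal A_n-\mathcal N\|\le\varepsilon_n/n$. Downward induction on $n$ gives
$$\|\mathcal N\mathcal A_N\mathcal A_{N-1}\cdots\mathcal A_n-\mathcal N\|\le4\varepsilon_n\qquad(N\ge n).$$
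A diagonal limit in $N$ produces functionals $\pi_n$, independent of $J$ and $s$, with
$$\pi_n=\pi_{n+1}\mathcal A_n,\qquad\pi_n(1)=1,\qquad\pi_n\to\mathcal N .$$

By (4.3), $\pi_{n+1}(\mathcal T_{n+1})-\pi_n(\mathcal T_n)=O(n^{-M})$. Also $\pi_n(\mathcal T_n)=H_n(s;0)+O(n^{-1/4})$. Thus $H_n(s;0)$ converges locally uniformly, and by [17] the limit is $F_J$. Summing the differences,
$$\pi_n(\mathcal T_n)=F_J(s)+O(n^{1-M}),\qquad H_n(s;0)=F_J(s)+O(n^{-1/4}). \tag{4.4}$$

Since $\Sigma$ is positive definite, $\mathcal N$ is strictly positive on nonzero nonnegative polynomials. Its vector of moments of orders $1,\dots,D$ therefore lies in the interior of the convex hull of the moment vectors of point masses. It then lies in the interior of the convex hull of finitely many of them. So, for large $n$, $\pi_n$ is represented by a probability measure on this finite set. Let $\zeta^{(n)}$ have that law and apply (2.6). ∎

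### 4.3 Proof of Theorem 1.2

Let $f_{n,k}(s)=\mathbb P(y_k\le2+n^{-2/3}s)$. We first show that $F_k$ is smooth and that
$$f_{n,k}\to F_k\quad\text{locally uniformly, with all derivatives}. \tag{4.5}$$
For $J=\{k\}$, Lemma 2.1 in constant directions bounds each $s$-derivative of $H_n(s;0)$ by $O(n^\varepsilon)$. The same bound follows for $f_{n,k}$, and (4.4) gives $f_{n,k}-F_k=O(n^{-1/4})$. Interpolating between these bounds, $f_{n,k}-f_{n',k}=O(n^{-1/5})$ in each local $C^p$ norm for $n\le n'\le2n$. Dyadic summation gives (4.5).

Take $M=d+2$, and let $\zeta^{(n)}$ be independent of the eigenvalues. For $|s|\le n^{1/3}$ put
$$\delta_n^*(s)=n^{2/3}\Big(X\big(z+\zeta^{(n)}(z)/n\big)-2\Big)-s,\qquad z=n^{-2/3}s,$$
and put $\delta_n^*=0$ elsewhere. By Proposition 4.2 this tuning has error $O(n^{-d-1})$. For bounded $s$,
$$\delta_n^*(s)=n^{-1/3}\zeta_0^{(n)}+O(n^{-2/3}),\qquad\partial_s^{d+1}\delta_n^*(s)=n^{-2d/3}\big(X^{(d+1)}(0)+o(1)\big). \tag{4.6}$$

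Replace $\delta_n^*$ by its Taylor polynomial of degree $d$ at $s=0$. This moves each scaled level by $O(n^{-2d/3})$. By (4.5), it changes each joint probability by $O(n^{-2d/3})$. This proves the first assertion.

For the second, choose an increasing sequence $n_d$ so that, for $n\ge n_d$, the tuning of degree $d$ has $\mathcal E_n(d,d)\le n^{-d/2}$ and is bounded by $1/d$ on $[-d,d]$. Use that tuning for $n_d\le n<n_{d+1}$. ∎

## 5. Lower Bounds on the Rate of Convergence

**Lemma 5.1.** *For each $p\ge1$ there are $k$ and a compact interval $I_0$ of positive length on which the matrix $(F_j^{(i)}(s))_{1\le j\le k,\ 1\le i\le p}$ has rank $p$. For $p=2$ one can take $k=2$.*

*Proof.* Write $\bar F_k=1-F_k$. We use three known facts.

First, $F_k'$ and $\bar F_k$ are log-concave (compare [1]). Indeed, the density of the ordered eigenvalues is log-concave, and this property passes to marginals by Prékopa's theorem, and then to limits.

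Second, $0<F_1<1$, and the Riccati description in [17] gives $\bar F_{k+1}(s)=\int\bar F_k(x)\,\mathsf k(s,dx)$. Here $\mathsf k(s,\cdot)$, the law of the first explosion time, is a measure on $[s,\infty)$ of mass $\bar F_1(s)$. Hence
$$0<\bar F_k(s)\le\bar F_1(s)^k. \tag{5.1}$$

Third, $\mathfrak a_k/k^{2/3}\to-(3\pi/2)^{2/3}$ almost surely [20, Theorem 6.1]. So the median $m_k$ of $\mathfrak a_k$ is of order $-k^{2/3}$.

For fixed $s$, fixed $u>0$ and large $k$, these facts give
$$\log\frac{\bar F_k(s+u)}{\bar F_k(s)}\le u\,\frac{\log(2\bar F_k(s))}{s-m_k}\longrightarrow-\infty\qquad(k\to\infty). \tag{5.2}$$

Suppose that the $p$ sequences $(F_j^{(i)}(s))_{j\ge1}$, $1\le i\le p$, are linearly dependent at every $s$, and take $p$ minimal. On some open interval the first $p-1$ are independent, and the last is a combination of them with smooth coefficients. On this interval all the $\bar F_k$ solve one linear differential equation of order $p$.

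Choose $[s,s+2u]$ inside the interval. The supremum over $[s+u,s+2u]$ is a norm on the finite-dimensional solution space. Hence $\bar F_k(s)\le C\bar F_k(s+u)$ for all $k$, contradicting (5.2). So some $p\times p$ minor is nonzero at a point, and therefore on an interval.

For $p=2$, note that $F_1'>0$ everywhere, by log-concavity and $0<F_1<1$. If $F_1'F_2''-F_1''F_2'$ vanished identically, then $F_2'/F_1'$ would be constant, and so $F_2=F_1$. This contradicts (5.1). ∎

*Proof of Theorems 1.3 and 1.4.* Take $k$ and $I_0$ from Lemma 5.1 with $p=2d$, and choose $A$ with $I_0\subset[-A,A]$. Let $\delta_n$ be any tuning, with error $\mathcal E_n=\mathcal E_n(k,A)$. Let $\delta_n^*$ be the tuning of §4.3. For $s\in I_0$ put
$$\Delta_i(s)=\mathbb E\,\delta_n(s)^i-\mathbb E\,\delta_n^*(s)^i .$$

Both tunings tend to zero uniformly. So Taylor's formula and (4.5) give, for $j\le k$,
$$\Big|\sum_{i=1}^{2d}\frac{f_{n,j}^{(i)}(s)}{i!}\Delta_i(s)\Big|\le\mathcal E_n+O(n^{-d-1})+o\big(\mathbb E\,\delta_n(s)^{2d}+\mathbb E\,\delta_n^*(s)^{2d}\big).$$
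By (4.6), the last term is $o(|\Delta_{2d}|+n^{-2d/3})$. By Lemma 5.1 and (4.5), the matrix on the left has a uniformly bounded left inverse. Absorbing the term $o(|\Delta_{2d}|)$, we obtain
$$\max_{1\le i\le2d}|\Delta_i(s)|\le C\mathcal E_n+o(n^{-2d/3}),\qquad s\in I_0, \tag{5.3}$$
with $C$ independent of the tuning.

*Polynomial tunings.* Take the divided difference of $\Delta_1$ at $d+2$ fixed points of $I_0$. If $\delta_n$ has degree at most $d$, its contribution vanishes. By (4.6), the contribution of $\delta_n^*$ has modulus
$$n^{-2d/3}\Big(\frac{|X^{(d+1)}(0)|}{(d+1)!}+o(1)\Big).$$
The constant is nonzero by Lemma 4.1. So (5.3) proves part 1 of Theorem 1.3.

*Gaussian moments.* Since $\omega'(2)=1/20$, we have $\Sigma_{00}=3/(10\beta)$. By (4.6) and Proposition 4.2, the first $2d$ moments of $n^{1/3}\delta_n^*(s)$ tend to those of the normal law with mean $c_\beta=3\gamma_0$ and this variance. Theorem 1.4 now follows from (5.3). The constant $c_\beta$ does not depend on $d$ or on the choices in the construction: apply (5.3) with $d=1$ to two of the tunings $\delta_n^*$.

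*Tunings with at most $d$ values.* Suppose $n^{2d/3}\mathcal E_n\to e<\infty$ along a subsequence, and fix $s\in I_0$. By (5.3), the moments of $n^{1/3}\delta_n(s)$ of order below $2d$ tend to the normal moments. The moment of order $2d$ is within $Ce+o(1)$ of the normal one.

The Hankel moment determinant of size $d+1$ vanishes for a variable with at most $d$ values, and it is positive for the normal law. Hence $e$ is bounded below by a positive constant depending only on $\beta$ and $d$. This proves part 2. ∎

## 6. Conclusion

A deterministic constant $c$ can remove the first correction to the Tracy–Widom law. Indeed, (4.5), (4.6) and Proposition 4.2 give, for the scaling (1.1),
$$\mathbb P(\lambda_k\le\tau(s))=F_k(s)+(c-c_\beta)F_k'(s)\,n^{-1/3}+o(n^{-1/3}).$$
Comparison with [14] shows that $c_2=0$ and $c_1=-\frac12$. The Fredholm determinant used for the GSE in [9] has odd $n$ and describes $(n-1)/2$ eigenvalues. The largest of these, multiplied by $\sqrt2$, has the law of $\lambda_2$ in GOE$_n$ [11]. In that convention the first correction is therefore removed by $c=-\frac12$, as in [4], rather than by the value $c=0$ given in [9].

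To go beyond $n^{-2/3}$ for the two largest eigenvalues at once, the constant must become random, with asymptotic variance $3/(10\beta)$. Each additional degree of the random polynomial then gains exactly a factor $n^{-2/3}$, in the sense of Theorems 1.2 and 1.3.

As a check on the covariance, (3.1) gives
$$\sum_{i,j}\Sigma_{ij}z^i\tilde z^j=\frac1\beta\Big(\frac3{10}-\frac{39}{1400}(z+\tilde z)+\cdots\Big).$$
For $\beta=2$ these coefficients reproduce the terms $-\frac3{10}F''$ and $\frac{39}{175}sF''$ in Bornemann's expansion in powers of $n^{-2/3}/4$ [4, (2.6)].

Two points are not explicit here. The probabilities in Proposition 4.2 come from a limiting argument, and we give no bound on the number $k$ in Theorem 1.3 when $d\ge2$.
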